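\documentclass[fleqn,12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Step}{\mathcal{J}}
\newcommand{\Bes}{\mathcal{B}^\alpha_p}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\en}{\varepsilon_n}
\newcommand{\smax}{s_{\max}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ff}{\mathbf{f}}

\title{\textbf{Exact Learning Rates of Localized SVMs\\ with Bounded Overlap}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

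\begin{abstract}
Localized support vector machines (SVMs) are consistent under weak conditions. Since every region has its own hyperparameters, they are also expected to cope well with discontinuous and spatially inhomogeneous functions. We determine how far this is true for the least squares loss. If at most $s$ local SVMs contribute to each prediction, the best possible learning rate for step functions on an interval is $n^{-2s/(2s+1)}$ up to logarithms, compared with $n^{-1/2}$ for a global SVM and $n^{-1}$ for unrestricted methods. For bounded functions of bounded variation on the square it is $n^{-2s/(4s+1)}$, and we find the exact exponent for a range of Besov classes in every dimension. The lower bound holds for regions of any shape, any weights, and an oracle choice of the local regularization parameters and bandwidths, provided that regions and weights are built from the inputs and a sufficiently small labeled sample. For partitions, it also covers cross-validation, and its exponent is attained with Gaussian kernels.

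\vspace*{1ex}\noindent\textbf{Keywords:} localized learning, lower bounds, learning rates, spatial adaptivity, support vector machines
\end{abstract}

\section{Introduction}

A localized SVM covers the input space by regions, trains one kernel-based regularized risk minimizer per region, and combines these by weight functions. \citet{koehler} proved that such predictors are $L_p$- and risk consistent in great generality. The regions may have any shape and may change with the sample size. The two main structural conditions are that they are independent of the training data and that no point lies in more than a fixed number $\smax$ of them. Besides the savings in computation, that paper gives a statistical reason for localizing: a global SVM has to use the same hyperparameters near a discontinuity as far away from it, and a localized SVM does not.

We ask how far these consistency results can be improved to learning rates for exactly such target functions. We follow the protocol of \citet[Remark~3.1]{koehler}, in which the regions are built from a small separate data set and validation data are available for choosing the hyperparameters. It turns out that the bound on the overlap determines the exponent of the rate. For step functions, the best rate is $n^{-2/3}$ with disjoint regions, $n^{-4/5}$ if two local SVMs may contribute to a prediction, and $n^{-2s/(2s+1)}$ if $s$ may. The same happens, with explicit exponents, for functions of bounded variation in dimension $d\ge2$ and for a range of Besov classes. On all these classes, localization improves on global SVMs by a power of $n$, each further unit of overlap gains another power, and no bounded overlap is minimax optimal.

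The known lower bounds for kernel methods on these classes use that the estimator is linear in the labels. They do not apply once the hyperparameters are tuned region by region, and the rates above are indeed faster than they would permit. To our knowledge, no lower bound beyond the general minimax rate was available for tuned localized SVMs, even for partitions.

Section~\ref{sec:pre} introduces the model and the function classes. Section~\ref{sec:loc} reviews earlier work and defines the methods under consideration. The results are stated in Section~\ref{sec:main} and discussed in Section~\ref{sec:disc}. All proofs are in the appendices.

\section{Prerequisites}\label{sec:pre}

As our main concern is a lower bound, we work in a particularly benign regression model.

\begin{ass}\label{ass:model}
Let $\X=[0,1]^d$. All observations are independent copies of $(X,Y)$, where $X$ is uniformly distributed on $\X$, $Y=f(X)+\xi$ for a measurable $f\colon\X\to[-1,1]$, and $\xi$ is standard normal and independent of $X$. The loss is the least squares loss.
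\end{ass}

We write $\E_f$ for the corresponding expectation and $\|\cdot\|$ for the $L_2$-norm. The excess risk of a predictor $\hat f$ equals $\|\hat f-f\|^2$, so that rates for risk consistency and for $L_2$-consistency are the same problem. Further, $|G|$ denotes the Lebesgue measure of a set, $\#S$ a cardinality, and $|\cdot|_2$ the Euclidean norm.

Given training data $(x_1,y_1),\dots,(x_n,y_n)$, a kernel $k$ with reproducing kernel Hilbert space (RKHS) $H$, and $\lambda>0$, the \emph{SVM} minimizes $\frac1n\sum_l(y_l-h(x_l))^2+\lambda\|h\|_H^2$ over $h\in H$. Its value at $x$ is $\langle a(x),y\rangle$, where $y=(y_l)_l$ and
\begin{align}\label{eq:smoother}
a(x)=(\mathbf K+n\lambda I)^{-1}\big(k(x,x_l)\big)_l\,,\qquad \mathbf K=\big(k(x_l,x_{l'})\big)_{l,l'}\,.
\end{align}
We call the map $a$ the \emph{smoother} of the SVM.

\begin{dfn}\label{def:classes}
We consider the following classes $\F$, each with three associated numbers $t_0<T$ and $q>0$.
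\begin{enumerate}[label=(\roman*)]
\item For $d=1$, the class $\Step$ consists of the step functions $f\colon[0,1]\to[-1,1]$ with at most two jumps. Here $t_0:=0$, $T:=2$ and $q:=1$.
\item Let $0<p<2$, $d(1/p-1)_+<\alpha<d(2/p-1)$ and $r:=\lfloor\alpha\rfloor+1$. The class $\Bes$ consists of all $f\colon\X\to[-1,1]$ whose extension by zero satisfies $\|\Delta_h^rf\|_{L_p(\R^d)}\le|h|_2^\alpha$ for all $h\in\R^d$, where $\Delta_h^r$ is the $r$-th difference with step $h$. With $\alpha':=\alpha-d(1/p-1/2)$, we set
\begin{align*}
t_0:=\frac d\alpha\,,\qquad T:=\frac{d}{\max\{\alpha',\alpha p/2\}}\,,\qquad q:=\frac{d(2/p-1)}{\alpha}-1\,.
\end{align*}
\end{enumerate}
\end{dfn}

Thus $\Bes$ is a ball of bounded functions in the Besov space $B^\alpha_{p,\infty}$. The lower restriction on $\alpha$ is the usual one under which the different definitions of this space agree. The upper restriction is explained in Remark~\ref{rem:conseq}.

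\section{Localized Approach}\label{sec:loc}

Section~\ref{sec:overview} summarizes what is known about rates of localized and global kernel methods. Section~\ref{sec:tuned} specifies how regions and hyperparameters may be chosen.

\subsection{Overview of existing results}\label{sec:overview}

Consistency of localized SVMs was studied by \citet{hable}, \citet{dumpert} and \citet{koehler}. Learning rates for partitions were derived by \citet{meister}, \citet{muecke} and \citet{hamm} for least squares regression, and by \citet{blaschzyk} for classification. \citet{szabo} proved adaptive rates for Gaussian processes fitted separately on the cells of a partition, and observed numerically that these adapt to local regularity. The results in these papers are upper bounds.

Lower bounds are available for estimators that are linear in the labels, which include SVMs with fixed hyperparameters. Such estimators are suboptimal on Besov balls with $p<2$ \citep{donoho,zhang} and for discontinuous functions \citep{korostelev,imaizumi}. For step functions, \citet{hayakawa} showed that their risk is at least of order $n^{-1/2}$, whereas $n^{-1}$ is attainable up to logarithms. \citet{rockova} showed that hierarchical Gaussian process priors fail to adapt spatially. In the other direction, choosing a bandwidth separately at every point gives spatial adaptivity \citep{lepski}, and so does thresholding wavelet coefficients in blocks at every resolution level \citep{hall}. Neither of these two methods has bounded overlap.

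Our lower bound takes from the work on linear estimators the idea of testing against small bumps and weighing bias against variance. What has to be added is a way of handling smoothers that are chosen with knowledge of the bumps, and of finding a scale at which none of the overlapping regions is useful. Our upper bound is related to block thresholding.

\subsection{Prerequisites regarding tuned localized SVMs}\label{sec:tuned}

A \emph{tuned localized SVM} is built in two stages. The first stage may use a labeled regionalization data set of size $N\ge0$, all training inputs $x_1,\dots,x_n$, and independent randomness. We denote this information by $\Omega$. From it, finitely many regions $\X_i$, weights $w_i$ and sets $\Theta_i$ of candidate pairs $(k,\lambda)$ are constructed. Let $n_i$ be the number of training inputs in $\X_i$. Each candidate defines a local SVM on the data in $\X_i$, and hence a smoother $\X_i\to\R^{n_i}$ as in \eqref{eq:smoother}. If $n_i=0$, the local SVM is zero. We fix an arbitrary constant $C_0\ge5$ and impose the following conditions.
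\begin{description}
\item[(R)] The regions are measurable, cover $\X$, and no point lies in more than $\smax$ of them.
\item[(W)] The weights $w_i\colon\X\to[0,1]$ are measurable, sum to one, and $w_i$ vanishes outside $\X_i$. At every point, at most $s$ of them are non-zero.
\item[(H)] All candidates have a measurable kernel with $k(x,x)\le1$, and $\lambda\ge n^{-C_0}$. For each $i$ there is a linear space $W_i$ of bounded measurable maps $\X_i\to\R^{n_i}$ with $\dim W_i\le\ell$, such that the smoother $\tilde a$ of each candidate satisfies $\sup_x|\tilde a(x)-a(x)|_2\le n^{-2}$ for some $a\in W_i$.
\end{description}
The regionalizations and weights of \citet{koehler} satisfy \textbf{(R)} and \textbf{(W)} with $s=\smax$. We distinguish the two numbers because the exponent depends only on $s$, the number of local SVMs that are evaluated for one prediction. Condition \textbf{(H)} covers the usual search spaces with a polylogarithmic $\ell$.

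\begin{exa}\label{exa:H}
For finite candidate sets, one can take $\ell=\max_i\#\Theta_i$. Now let $\Theta_i$ consist of all pairs $(k,\lambda)$ where $\lambda\ge n^{-C_0}$ and $k$ is either one of $L$ arbitrary kernels bounded by $1$ or a Gaussian kernel $\exp(-|x-x'|_2^2/\gamma^2)$ with $\gamma\in[n^{-C_0},n^{C_0}]$. The $L$ kernels may depend on $i$ and $\Omega$. Then \textbf{(H)} holds with $\ell=O((L+1)\log^6n)$ by Lemma~\ref{lem:dim}.
\end{exa}

Some restriction of this kind is unavoidable, since otherwise $\Theta_i$ could contain the kernel $f(x)f(x')$ for every conceivable target $f$.

The second stage selects one candidate in each region. The predictor is $\hat f:=\sum_iw_i\hat f_i$, where $\hat f_i$ is the selected local SVM, extended by zero. We consider two kinds of selection.
\begin{description}
\item[(T1)] Given $\Omega$, the selection is independent of the training labels. It may be made jointly for all regions, and it may use validation data of any size or the function $f$ itself.
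\item[(T2)] The selection in $\X_i$ is a function of $\Omega$ and of the training labels in $\X_i$.
\end{description}
Condition \textbf{(T2)} includes region-wise cross-validation and maximization of the marginal likelihood. Throughout, predictors are assumed to be measurable functions of the data.

\section{Learning Rates of Localized SVMs}\label{sec:main}

Let Assumption~\ref{ass:model} hold, let $\F$ be a class from Definition~\ref{def:classes}, and fix $s\in\N$. The rate in all our results is $\en^2$, where
\begin{align}\label{eq:rate}
\en:=n^{-1/(2+v_s)}\,,\qquad v_s:=t_0+\frac{T-t_0}{(1+q)(q^{-1}+q^{-2}+\dots+q^{-s})}\,.
\end{align}
We begin with the lower bound, in which $1/0:=\infty$.

\begin{thm}\label{thm:lower}
There are $c>0$ and $n_0$, depending only on $\F$ and $s$, such that the following holds for $n\ge n_0$, $N\le n$ and $\ell\smax\le n$. Every tuned localized SVM satisfying \textbf{(R)}, \textbf{(W)}, \textbf{(H)} and \textbf{(T1)} has
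\begin{align}\label{eq:lower}
\sup_{f\in\F}\E_f\|\hat f-f\|^2\ge c\,\min\left\{\frac{\en^2}{\ell\,\smax}\,,\,\frac1N\right\}.
\end{align}
\end{thm}

Nothing is assumed about the number, size or shape of the regions. If each prediction uses a single local SVM, and in particular for partitions, tuning on the training labels does not help either.

\begin{thm}\label{thm:cv}
Let $s=1$, $N\le n$ and $\ell\smax=n^{o(1)}$. Then \eqref{eq:lower} also holds, for some $c>0$ and all sufficiently large $n$, if \textbf{(T1)} is replaced by \textbf{(T2)}.
\end{thm}

The next theorem shows that the exponent in \eqref{eq:rate} is exact for every $s$.

\begin{thm}\label{thm:upper}
Let $N=0$, and let a validation data set of size $n$ be available.
\begin{enumerate}[label=(\roman*)]
\item There are tuned localized SVMs satisfying \textbf{(R)}, \textbf{(W)}, \textbf{(H)} and \textbf{(T1)}, with $\smax=O(1)$ and $O(\log n)$ candidates per region, for which
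\begin{align*}
\sup_{f\in\F}\E_f\|\hat f-f\|^2=O(\en^2\log^3n)\,.
\end{align*}
\item Let $s=1$ and $\eta>0$. The rate $O(n^\eta\en^2)$ is attained with a deterministic partition into congruent cubes, $\lambda=1/n_i$, and Gaussian kernels. Each bandwidth is selected from $O(\log n)$ values by the validation data in its own cube.
\end{enumerate}
In both parts, the selection uses the data only and does not require knowledge of $f$.
\end{thm}

\begin{exa}\label{exa:rates}
For $\Step$ we have $v_s=1/s$, which gives the rate $n^{-2s/(2s+1)}$. The lower bound carries over to every larger class of piecewise smooth functions, however smooth the pieces are.

For $d\ge2$, the class $\mathcal B^1_1$ contains, up to a constant factor, the functions whose supremum norm and total variation are at most one. The test functions in our proofs have uniformly bounded variation, so the same rates hold for that class. For $d=2$ they are $n^{-2s/(4s+1)}$. The table lists the exponent $2/(2+v_s)$, together with the exponent $2/(2+T)$ of linear projection estimators.
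\begin{center}
\begin{tabular}{l|ccccc}
 & linear & $s=1$ & $s=2$ & $s=3$ & $s\to\infty$\\\hline
step functions, $d=1$ & $1/2$ & $2/3$ & $4/5$ & $6/7$ & $1$\\
bounded variation, $d=2$ & $1/3$ & $2/5$ & $4/9$ & $6/13$ & $1/2$\\
bounded variation, $d=3$ & $1/4$ & $2/7$ & $6/19$ & $14/43$ & $1/3$
\end{tabular}
\end{center}
\end{exa}

\begin{rem}\label{rem:conseq}
The sequence $v_s$ is strictly decreasing. Hence, if $\ell\smax=n^{o(1)}$ and $N\le\en^{-2}$, no method with overlap $s$ as in Theorem~\ref{thm:lower} is minimax optimal: one with overlap $s+1$ is better by a power of $n$. As $\alpha$ increases to $d(2/p-1)$, we have $q\to0$, and all exponents tend to the classical value $2\alpha/(2\alpha+d)$. So the gap closes at the upper end of the range in Definition~\ref{def:classes}.

Theorem~\ref{thm:lower} also shows that a regionalization data set of size $N\le\en^{-2}$ does not improve the exponent. A small such set suffices for consistency, but to learn step functions at the rate $n^{-1+o(1)}$ with bounded overlap, one needs $N=n^{1-o(1)}$.
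\end{rem}

\begin{rem}
The exponent for step functions can be explained informally as follows. Suppose that regions of measure $h$ have to reproduce a bump of width $h'$. If $h'>h$, then $h'/h$ regions estimate its height separately. If $h'<h$, then one region has to work at resolution $h'$ throughout, because its few hyperparameters cannot encode the position of the bump. The variance is therefore about $\max\{h/h',h'/h\}/n$. With a variance of $V/n$, regions of one size serve widths within a range of ratio $V^2$, and $s$ sizes serve the widths from $1$ down to $V^{-2s}$. Narrower bumps are missed. Balancing $V/n=V^{-2s}$ gives $n^{-2s/(2s+1)}$.
\end{rem}

\section{Discussion}\label{sec:disc}

Bounded overlap and a small regionalization data set are mild requirements as far as consistency is concerned. For the discontinuous functions that motivate localization, they fix the learning rate, and \eqref{eq:rate} gives its exponent. Changing the shape of the regions, the weights or the type of kernel cannot improve this exponent. For partitions, a regular grid with Gaussian kernels already attains it.

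We have not determined the logarithmic factors. For $s\ge2$, the construction in Theorem~\ref{thm:upper} uses artificial regions and kernels that depend on the training inputs. Its purpose is to show that the lower bound is sharp, and we do not know whether standard kernels on deterministic regions can do as well. We also leave open the extension of Theorem~\ref{thm:cv} to $s\ge2$, as well as other losses and clipped predictors.

\appendix
\section{Auxiliary Results}

From now on, $v:=v_s$ and $n$ is sufficiently large. The letters $c,C$ denote positive constants that do not depend on $n$, $N$, $\ell$, $\smax$ or $f$. We often use $n\en^2=\en^{-v}$.

\begin{lem}\label{lem:dim}
The candidate sets of Example~\ref{exa:H} satisfy \textbf{(H)} with $\ell\le C(L+1)\log^6n$.
\end{lem}

\begin{proof}
Every smoother satisfies $|a(x)|_2\le1/\lambda$, so those with $\lambda\ge n^2$ are approximated by zero. For the remaining Gaussian candidates, write $\lambda=e^{z_1}$ and $\beta:=\gamma^{-2}=e^{z_2}$. Then $(z_1,z_2)$ ranges over a real rectangle with sides $O(\log n)$. We let both coordinates vary over complex values within distance $\phi:=c/\log n$ of this range.

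The kernel is $e^{-\beta|x-x'|_2^2}=\int m(\zeta)e^{\mathrm i\langle\zeta,x-x'\rangle}\,d\zeta$ with $m(\zeta)=(4\pi\beta)^{-d/2}e^{-|\zeta|_2^2/(4\beta)}$. Put $u:=|\zeta|_2^2/(4|\beta|)$. If $u\le1/\phi$, then $|\arg m(\zeta)|\le\phi(d/2+u)<\pi/2$. Moreover, $|m(\zeta)|\le(4\pi|\beta|)^{-d/2}e^{-u/2}$, so the integral of $|m|$ over $\{u>1/\phi\}$ is at most $2^de^{-1/(4\phi)}$. For every complex unit vector $z$ and sufficiently small $c$, it follows that
\begin{align*}
\operatorname{Re}\,z^*(\mathbf K+n_i\lambda I)z\ge n_i\big(\operatorname{Re}\lambda-2^de^{-1/(4\phi)}\big)\ge n_i\,n^{-C_0}/4\,.
\end{align*}
The kernel is still bounded by $1$ in modulus. Hence $a(x)$ is holomorphic in $(z_1,z_2)$ and bounded by $4n^{C_0}$, uniformly in $x$.

Cover the rectangle by $O(\log^4n)$ squares of side $\phi$. By Cauchy's estimates, on each square the Taylor polynomial at the center, of degree $O(\log n)$ in each variable, approximates $a$ within $n^{-2}$. Let $W_i$ be spanned by the $O(\log^6n)$ Taylor coefficients. For each of the $L$ fixed kernels, the same argument applies with the variable $z_1$ alone.
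\end{proof}

The following quantities are used in both the lower and the upper bound. Define
\begin{align*}
&\kappa(t):=t-\frac{2(t-t_0)_+}{1+q}\quad(0\le t\le T)\,,\qquad \sigma_g:=(v-t_0)q^{-g}\quad(0\le g\le s)\,,\\
&t_g:=t_{g-1}+\sigma_{g-1}+\sigma_g\quad(1\le g\le s)\,,\qquad u_0:=0\,,\qquad u_{g+1}:=t_g+\sigma_g\quad(0\le g\le s)\,.
\end{align*}
Further, let $B_1:=[0,t_1]$ and $B_g:=(t_{g-1},t_g]$ for $2\le g\le s$. For $\F=\Bes$, put $\delta:=d(1/p-1/2)$. Then $1+q=2\delta/\alpha$, which gives
\begin{align}\label{eq:kappa}
\delta\,\kappa(t)+\alpha't=d\qquad\text{for }t\in[t_0,T]\,.
\end{align}

\begin{lem}\label{lem:scales}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item $t_s=T$, $u_1=v$, $u_g=t_g-\sigma_g$ for $1\le g\le s$, and $\kappa(t_g)+\sigma_g=v$ for $0\le g\le s$.
\item $0\le\kappa(t)\le t\le\kappa(t)+2$ for $t\in[0,T]$. In particular, $T<2+v$.
\item $\kappa(t)+|t-u_g|\le v$ for $t\in B_g$ and $1\le g\le s$.
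\end{enumerate}
\end{lem}

\begin{proof}
We have $t_g-t_{g-1}=(1+q)\sigma_g$, and these differences sum to $T-t_0$ by \eqref{eq:rate}. On $[t_0,T]$, the function $\kappa$ has slope $(q-1)/(q+1)$. Thus $\kappa(t_g)-\kappa(t_{g-1})=\sigma_{g-1}-\sigma_g$, and (i) follows.

Statement (ii) is clear for $t\le t_0$, and also for $\Step$, where $\kappa=0$. For $\Bes$ and $t\ge t_0$, we get $\kappa(t)\ge0$ from \eqref{eq:kappa} and $\alpha't\le d$. The bound $t-\kappa(t)\le2$ follows from $T\le2d/(\alpha p)=t_0+1+q$.

In (iii), equality holds at $t_{g-1}$ and $t_g$ by (i), and the left side is convex in between. For $g=1$, equality also holds on $[0,t_0]$.
\end{proof}

We next introduce the test functions. Fix $\varphi\colon\R^d\to[0,1]$ that vanishes outside $[0,1)^d$ and equals $1$ on a set of measure at least $1-1/(2s+2)$. We take $\varphi=\one_{[0,1)}$ for $\Step$ and a smooth $\varphi$ for $\Bes$. If $M$ is the $d$-th power of an integer, divide $\X$ into $M$ congruent cubes and let $\varphi_1,\dots,\varphi_M$ be the rescaled copies of $\varphi$ on them. For $1\le K\le M$ and $\eps>0$, let $\Pi(M,K,\eps)$ be the distribution of
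\begin{align*}
f=A\sum_{\nu=1}^Mz_\nu\varphi_\nu\,,\qquad A:=\eps\sqrt{M/K}\,,
\end{align*}
where $z$ is uniformly distributed on the vectors in $\{-1,0,1\}^M$ with exactly $K$ non-zero entries. Note that $\|f\|\le\eps$.

In the next two lemmas, the inputs $x_1,\dots,x_n$ are fixed, and $\ff:=(f(x_l))_l$. We regard $a\in L_2(\X;\R^n)$ as the operator $y\mapsto ay:=\langle a(\cdot),y\rangle$, whose Hilbert--Schmidt norm is $\|a\|$. For a standard normal vector $\xi$,
\begin{align}\label{eq:err}
\Err_G(a,f):=\E\|\one_G(a(\ff+\xi)-f)\|^2=\|\one_G(a\ff-f)\|^2+\|\one_Ga\|^2\,.
\end{align}
The orthogonal projection onto a subspace $U$ is denoted by $\pi_U$.

\begin{lem}\label{lem:key}
Suppose that each of the $M$ cubes contains at most $2n/M$ inputs. Let $|G|\ge1/(s+1)$, and let $S(x)\subseteq\{1,\dots,n\}$ depend measurably on $x$, with $\#S(x)\le b$. For $a\in L_2(\X;\R^n)$, define
\begin{align*}
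a^{\rm near}_l(x):=\one_G(x)\one_{S(x)}(l)\,a_l(x)\,,\qquad a^{\rm far}:=\one_Ga-a^{\rm near}\,.
\end{align*}
Let $W$ be a linear space of dimension at most $D$. Let $f\sim\Pi(M,K,\eps)$, and let $a_f$ depend arbitrarily on $f$, subject to $a_f^{\rm far}\in W$. Then
\begin{align}\label{eq:key}
\frac{\eps}{2s+2}\le\big(\E\,\Err_G(a_f,f)\big)^{1/2}\left(1+\sqrt{\frac{b\eps^2M}{K}}+\one_{\{D>0\}}\sqrt{\frac{2n\eps^2(K+2D)}{KM}}\right).
\end{align}
\end{lem}

\begin{proof}
Write $f\otimes\ff$ for the map $x\mapsto f(x)\ff$. Then
\begin{align*}
\|\one_Gf\|^2=\langle\one_G(f-a_f\ff),f\rangle+\langle a_f^{\rm near}\ff,f\rangle+\langle a_f^{\rm far},f\otimes\ff\rangle\,.
\end{align*}
The left side has expectation $\eps^2\int_G\sum_\nu\varphi_\nu^2\ge\eps^2/(2s+2)$. Since $|(a_f^{\rm near}\ff)(x)|\le\sqrt b\,A\,\one_G(x)|a_f(x)|_2$, the right side is at most
\begin{align*}
\Err_G(a_f,f)^{1/2}\big(\eps+\eps\sqrt b\,A+\|\pi_W(f\otimes\ff)\|\big)\,.
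\end{align*}
The last norm is zero if $D=0$. By the Cauchy--Schwarz inequality, it therefore suffices to show
\begin{align}\label{eq:bessel}
\E\|\pi_W(f\otimes\ff)\|^2\le\frac{2n\eps^4(K+2D)}{KM}\,.
\end{align}

The elements $E_{\nu\mu}:=\varphi_\nu\otimes(\varphi_\mu(x_l))_l$ are pairwise orthogonal, with squared norms at most $\beta:=2n/M^2$. We have $f\otimes\ff=A^2Z$ with $Z:=\sum_{\nu,\mu}z_\nu z_\mu E_{\nu\mu}$. Let $e\in W$ be a unit vector and $c_{\nu\mu}:=\langle e,E_{\nu\mu}\rangle$. Bessel's inequality gives $\sum c_{\nu\mu}^2\le\beta$. With $\rho:=K/M$, we have $\E z_\nu^2=\rho$ and $\E z_\nu^2z_\mu^2\le\rho^2$ for $\nu\ne\mu$. As the signs are independent and symmetric,
\begin{align*}
\E\langle e,Z\rangle^2&=\E\Big(\sum_\nu c_{\nu\nu}z_\nu^2\Big)^2+\sum_{\nu<\mu}(c_{\nu\mu}+c_{\mu\nu})^2\,\E z_\nu^2z_\mu^2
\le2\rho\beta+\rho^2\Big\langle e,\sum_\nu E_{\nu\nu}\Big\rangle^2.
\end{align*}
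Summing over an orthonormal basis of $W$ yields $\E\|\pi_WZ\|^2\le2\rho\beta D+\rho^2M\beta=\rho\beta(2D+K)$. Multiplication by $A^4$ gives \eqref{eq:bessel}.
\end{proof}

Identity \eqref{eq:err} fails if $a$ depends on $\xi$. The following lemma restores it as an inequality after a subspace of small dimension has been removed. The determinant argument in its proof resembles the one used for outlier removal by \citet{dunagan}.

\begin{lem}\label{lem:flat}
Let $W\subseteq L_2(G;\R^n)$ have dimension at most $\ell$, and let $\eta\in(0,1)$. There is a subspace $U\subseteq L_2(G)$ with $\dim U\le128\,\ell^3\log(2/\eta)$ such that $\pi:=\pi_{U^\perp}$ has the following property. For each bounded $f$, with probability at least $1/2$, all $a\in W$ satisfy
\begin{align*}
\|a(\ff+\xi)-\one_Gf\|^2\ge\tfrac12\big(\|\pi(a\ff-\one_Gf)\|^2+\|\pi a\|^2\big)-\eta\|a\|^2\,.
\end{align*}
\end{lem}

\begin{proof}
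Put $\mu:=128\,\ell^2$. Start with $U=\{0\}$, and consider the quadratic form $\|a\|_*^2:=\|\pi a\|^2+\eta\|a\|^2$ on $W$. If there are $a\in W$ and a unit vector $u\perp U$ with $|a^*u|_2^2>\|a\|_*^2/\mu$, add $u$ to $U$. This subtracts the positive semidefinite form $a\mapsto|a^*u|_2^2$, and so multiplies the determinant by at most $1-1/\mu$. Relative to $\|\cdot\|^2$, the determinant stays between $\eta^\ell$ and $2^\ell$. The process thus stops after at most $\mu\ell\log(2/\eta)$ steps. At that point, $\|\pi a\|_{\rm op}^2\le\|a\|_*^2/\mu$ for all $a\in W$.

Let $(a_j)$ be a $\|\cdot\|_*$-orthonormal basis of $W$, and set $\Gamma_{jj'}:=\langle\pi a_j\xi,\pi a_{j'}\xi\rangle-\langle\pi a_j,\pi a_{j'}\rangle$. Each entry is centered and has variance at most $2\|\pi a_j\|_{\rm op}^2\|\pi a_{j'}\|^2\le2/\mu$. Let $V\subseteq U^\perp$ be spanned by $\pi(\one_Gf)$ and the $\pi a_j\ff$. Then
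\begin{align*}
\E\sum_{j,j'}\Gamma_{jj'}^2\le\frac{2\ell^2}{\mu}=\frac1{64}\,,\qquad\E\sum_j\|\pi_Va_j\xi\|^2\le\frac{\ell(\ell+1)}{\mu}\le\frac1{64}\,.
\end{align*}
By Markov's inequality, both sums are at most $1/16$ with probability at least $1/2$. On this event, for $a\in W$ and $z:=\pi(a\ff-\one_Gf)\in V$,
\begin{align*}
\|z+\pi a\xi\|^2&\ge\|z\|^2-\tfrac12\|z\|\,\|a\|_*+\|\pi a\|^2-\tfrac14\|a\|_*^2
\ge\tfrac34\|z\|^2+\tfrac12\|\pi a\|^2-\tfrac\eta2\|a\|^2\,.
\end{align*}
Since $z+\pi a\xi$ is a projection of $a(\ff+\xi)-\one_Gf$, the assertion follows.
\end{proof}

The remaining lemmas serve the upper bounds. Let $(\psi_{j\nu})_{j\ge0,\nu}$ be a sufficiently smooth, compactly supported Daubechies basis of $L_2(\R^d)$, with the scaling functions included in level $0$. Put $\theta_{j\nu}:=\langle f,\psi_{j\nu}\rangle$ and $f_j:=\sum_\nu\theta_{j\nu}\psi_{j\nu}$. Boundedness of $f$ gives $|\theta_{j\nu}|\le C2^{-jd/2}$. For $f\in\Bes$, the wavelet characterization of Besov spaces \citep[Chapter~1]{triebel} gives
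\begin{align}\label{eq:wav}
\Big(\sum_\nu|\theta_{j\nu}|^p\Big)^{1/p}\le C2^{-j\alpha'}\,.
\end{align}
Define $\tau_j$ by $2^{jd}=\en^{-\tau_j}$. Let $J$ be the largest level with $\tau_J\le T$, so that $2^{Jd}\le n$. For $1\le g\le s$, let $I_g:=\{j:\tau_j\in B_g\}$, let $j_g$ be the largest level with $\tau_{j_g}\le u_g$, and let $\mathcal Q_g$ be the partition of $\X$ into dyadic cubes of side $2^{-j_g}$. The sets $I_g$ partition $\{0,\dots,J\}$.

\begin{lem}\label{lem:approx}
For each $f\in\F$, one can mark some of the cubes $Q\in\mathcal Q_g$, $1\le g\le s$, and assign to each marked cube a level $j(Q)\in I_g$, such that
\begin{align}
&\sum_g\sum_{Q\in\mathcal Q_g\text{ marked}}2^{(j(Q)-j_g)_+d}\le C\en^{-v}\log n\,,\label{eq:cost}\\
&\Big\|f-\sum_g\sum_{Q\in\mathcal Q_g\text{ marked}}\one_Q\sum_{j\in I_g,\,j\le j(Q)}f_j\Big\|\le C\en\log n\,.\label{eq:bias}
\end{align}
Inequality \eqref{eq:bias} remains true if further cubes are marked or levels $j(Q)$ are increased.
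\end{lem}

\begin{proof}
We first show that $\|\sum_{j>J}f_j\|\le C\en$, and that for each $j\le J$ there is an index set $\Lambda_j$ with
\begin{align}\label{eq:sparse}
\#\Lambda_j\le C\en^{-\kappa(\tau_j)}\,,\qquad\sum_{\nu\notin\Lambda_j}\theta_{j\nu}^2\le C\en^2\,.
\end{align}
For $\Step$, each level has only $O(1)$ non-zero coefficients, and both claims follow. For $\Bes$, inequality \eqref{eq:wav} and the bound on $|\theta_{j\nu}|$ give
\begin{align*}
\sum_\nu\theta_{j\nu}^2\le C\min\{2^{-2j\alpha'},2^{-j\alpha p}\}=C2^{-2jd/T}\,,
\end{align*}
which proves the first claim. If $\tau_j\le t_0$, let $\Lambda_j$ index all non-zero coefficients. Otherwise, let it index the $K:=\lceil\en^{-\kappa(\tau_j)}\rceil$ largest ones in modulus. By \eqref{eq:wav} and \eqref{eq:kappa}, the others have Euclidean norm at most $CK^{-\delta/d}2^{-j\alpha'}\le C\en$.

Mark $Q\in\mathcal Q_g$ if it meets the support of some $\psi_{j\nu}$ with $j\in I_g$ and $\nu\in\Lambda_j$, and let $j(Q)$ be the largest such $j$. A support at level $j$ meets at most $C2^{(j_g-j)_+d}$ cubes of $\mathcal Q_g$. Hence the left side of \eqref{eq:cost} is at most $C\sum_g\sum_{j\in I_g}\#\Lambda_j\,2^{|j-j_g|d}$, and Lemma~\ref{lem:scales}(iii) bounds each summand by $C\en^{-v}$. On the set where a level $j\le J$ is omitted in \eqref{eq:bias}, all $\psi_{j\nu}$ with $\nu\in\Lambda_j$ vanish. By \eqref{eq:sparse}, this level contributes at most $C\en$ to the norm.
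\end{proof}

Finally, we need a validation rule for unbounded candidates. It combines minimum distance selection \citep{yatracos} with the median-of-means estimator \citep[see][]{lugosi}. From $n$ independent observations of variance at most $2$, the latter estimates their mean within $C\sqrt{\log(1/\rho)/n}$ with probability at least $1-\rho$, provided that $1\le\log(1/\rho)\le cn$.

\begin{lem}\label{lem:val}
Let $\mathcal H\subseteq L_2(G)$ be finite and fixed. Using only those of $n$ observations whose inputs lie in $G$, one can select $\hat h\in\mathcal H$ with
\begin{align*}
\E_f\|\hat h-\one_Gf\|^2\le18\min_{h\in\mathcal H}\|h-\one_Gf\|^2+\frac{C\log(n\,\#\mathcal H)}{n}\,.
\end{align*}
More generally, let $(h_\vartheta)$ be a finite family in $L_2(G)$ with $m$ members, and let $p_\vartheta\ge0$ be known numbers. Put $e_\vartheta:=\|h_\vartheta-\one_Gf\|^2+p_\vartheta^2$. One can select $\hat\vartheta$ with $\E_f\,e_{\hat\vartheta}\le C\min_\vartheta e_\vartheta+C\log(nm)/n$.
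\end{lem}

\begin{proof}
Let $u$ range over the normalized differences of distinct candidates. The variable $Yu(X)$ has mean $\langle f,u\rangle\in[-1,1]$ and variance at most $2$. Let $\hat m(u)$ be its median-of-means estimate with $\rho=1/(nm^2)$, clipped to $[-1,1]$. (If $\log(1/\rho)>cn$, take $\hat m(u)=0$.) Then $\Delta:=\max_u|\hat m(u)-\langle f,u\rangle|$ satisfies $\E_f\Delta^2\le C\log(nm)/n$.

Put $D_\vartheta:=\max_u|\langle h_\vartheta,u\rangle-\hat m(u)|$, with an empty maximum being zero, and let $\hat\vartheta$ minimize $D_\vartheta+p_\vartheta$. For every $\vartheta$, we have $\|h_{\hat\vartheta}-h_\vartheta\|\le D_{\hat\vartheta}+D_\vartheta$ and $D_\vartheta\le\|h_\vartheta-\one_Gf\|+\Delta$. Therefore
\begin{align*}
\|h_{\hat\vartheta}-\one_Gf\|+p_{\hat\vartheta}\le3\|h_\vartheta-\one_Gf\|+p_\vartheta+2\Delta\,,
\end{align*}
which implies both assertions.
\end{proof}

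To make the selection independent of the training labels, as \textbf{(T1)} demands, we use a second form of validation.

\begin{lem}\label{lem:val2}
Let $(a_\vartheta)$ be a family of $m$ smoothers in $L_2(\X;\R^n)$ that depend only on the training inputs. Let $\tilde f\colon\X\to[-1,1]$ be an estimate that is independent of the training data, and let $\hat\vartheta$ be a function of $\tilde f$. Suppose that, for every fixed $\vartheta$ and every bounded $h$, $\E\|a_\vartheta(h(x_l))_l\|^2\le B\|h\|^2$. Then
\begin{align*}
\E_f\|a_{\hat\vartheta}y-f\|^2\le3\,\E_f\,\Err_\X(a_{\hat\vartheta},\tilde f)+3(B+1)\,\E_f\|\tilde f-f\|^2\,.
\end{align*}
\end{lem}

\begin{proof}
With $h:=f-\tilde f$, we have $a_{\hat\vartheta}y-f=\big(a_{\hat\vartheta}(\tilde\ff+\xi)-\tilde f\big)+a_{\hat\vartheta}(h(x_l))_l-h$. Condition on $\tilde f$ and take expected squared norms.
\end{proof}

\section{Proofs}

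\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\eps^2:=c_1\min\{\en^2/(\ell\smax),1/N\}$ with a small constant $c_1\le1$. Note that $\eps^2\ge c_1n^{-2}$. For $0\le g\le s$, set
\begin{align*}
M_g:=\lceil\en^{-t_g/d}\rceil^d\,,\qquad K_g:=\lfloor\en^{-\kappa(t_g)}\rfloor\,,\qquad\Pi_g:=\Pi(M_g,K_g,\eps)\,.
\end{align*}

\emph{Step 1: The test functions belong to $\F$.} By Lemma~\ref{lem:scales}(ii), we have $1\le K_g\le M_g$ and $A\le C\eps/\en\le1$. For $\Step$ this suffices, because $K_g=1$. For $\Bes$, the function $\Delta_h^rf$ is bounded by $CA\min\{1,|h|_2M_g^{1/d}\}^r$ and vanishes outside a set of measure $(r+1)K_g/M_g$. By \eqref{eq:kappa},
\begin{align*}
\|\Delta_h^rf\|_{L_p}\le C\eps\,K_g^{\delta/d}M_g^{\alpha'/d}|h|_2^\alpha\le C(\eps/\en)|h|_2^\alpha\le|h|_2^\alpha\,.
\end{align*}

\emph{Step 2: One scale is not served by any region.} Since $T<2+v$, each $n/M_g$ grows at least like a power of $n$. By the Chernoff bound, with probability at least $1/2$, for every $g$ each of the $M_g$ cubes contains at most $2n/M_g$ inputs. We call $\Omega$ \emph{regular} in this case, and fix a regular $\Omega$.

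Define $L_i\in[0,\infty]$ by $n_i=n\en^{L_i}$. The $s+1$ intervals $[u_g,u_{g+1})$, $0\le g\le s$, are disjoint. By \textbf{(W)}, for each $x$ one of them contains no $L_i$ with $w_i(x)>0$. Hence there is a $g$ for which the set
\begin{align*}
G:=\{x\in\X: L_i\notin[u_g,u_{g+1})\text{ whenever }w_i(x)>0\}
\end{align*}
has measure at least $1/(s+1)$. Call $\X_i$ \emph{small} if $L_i\ge u_{g+1}$ and \emph{large} if $L_i<u_g$. Let $S(x)$ consist of the indices of all inputs lying in a small region with $w_i(x)>0$. Then $\#S(x)\le b:=sn\en^{u_{g+1}}$.

Let $\mathcal A$ be the space of all $a=\sum_iw_ia_i$ with $a_i\in W_i$, where each $a_i$ is extended by zeros to a map $\X\to\R^n$. Only large regions contribute to $a^{\rm far}$. For $g=0$, there are none. For $g\ge1$, there are at most $\smax\en^{-u_g}$, because $\sum_in_i\le\smax n$. So all $a^{\rm far}$ lie in a space of dimension at most $D$, where $D:=0$ for $g=0$ and $D:=\ell\smax\en^{-u_g}$ for $g\ge1$. Lemma~\ref{lem:scales}(i) yields
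\begin{align}\label{eq:three}
\frac{b\eps^2M_g}{K_g}\le Cn\en^{2+\sigma_g+\kappa(t_g)}=C\,,\qquad
\frac{n\eps^2D}{K_gM_g}\le Cn\en^{2+\sigma_g+\kappa(t_g)}=C\,.
\end{align}
For $g\ge1$, we also have $n\eps^2/M_g\le1$, since $t_g\ge u_1=v$. Thus the bracket in \eqref{eq:key} is bounded, and Lemma~\ref{lem:key} gives
\begin{align}\label{eq:avg}
\int\inf_{a\in\mathcal A}\Err_\X(a,f)\,d\Pi_g(f)\ge c\,\eps^2\,.
\end{align}

\emph{Step 3: The conditional risk.} Put $R_f(\Omega):=\min\{\eps^2,\E_f[\|\hat f-f\|^2\mid\Omega]\}$. By \textbf{(H)} and \textbf{(W)}, the smoother $\tilde a$ of $\hat f$ is uniformly within $n^{-2}$ of some $a\in\mathcal A$. Hence $\Err_\X(\tilde a,f)\ge\frac12\Err_\X(a,f)-2n^{-3}$. By \textbf{(T1)}, $\Err_\X(\tilde a,f)$ is the risk given $\Omega$ and the selection. The integrand in \eqref{eq:avg} is at most $\eps^2$, as $0\in\mathcal A$. Therefore, for every regular $\Omega$,
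\begin{align}\label{eq:cond}
\sum_{g=0}^s\int R_f(\Omega)\,d\Pi_g(f)\ge c\,\eps^2\,.
\end{align}

\emph{Step 4: The regionalization data.} Let $\mathrm P_f$ be the distribution of $\Omega$ under the target $f$. Integrating \eqref{eq:cond} with respect to $\mathrm P_0$, we find a test function $f$ with $\int R_f\,d\mathrm P_0\ge c\eps^2$. Only the $N$ regionalization labels distinguish $\mathrm P_f$ from $\mathrm P_0$. As $|f|\le1$,
\begin{align*}
\int\Big(\frac{d\mathrm P_0}{d\mathrm P_f}\Big)^2d\mathrm P_f=\Big(\int_\X e^{f(x)^2}dx\Big)^N\le(1+2\eps^2)^N\le e^2\,.
\end{align*}
The Cauchy--Schwarz inequality and $R_f\le\eps^2$ now give $c^2\eps^4\le e^2\eps^2\int R_f\,d\mathrm P_f$. This proves \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cv}]
We keep $\eps$, $\Pi_1$ and $R_f$ from the previous proof, and replace $\Pi_0$ by the uniform distribution on $f_\pm:=\pm\eps\varphi\in\F$. By Step~4, it suffices to establish \eqref{eq:cond} for regular $\Omega$. Since $s=1$, we have $w_i=\one_{G_i}$ for a partition $(G_i)$ of $\X$. Call $\X_i$ large if $n_i>\en^{-2}$. There are at most $\smax\en^{-v}$ large regions. Let $G$ be the union of the corresponding $G_i$.

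Suppose first that $|G|<1/2$. In a region that is not large, the label vectors under $f_+$ and $f_-$ are normal with identity covariance and means at distance at most $2\eps\sqrt{n_i}\le2$. The minimum of their densities thus has integral at least $0.3$. By \textbf{(T2)}, $\hat f$ depends on $G_i$ only through these labels and $\Omega$. Moreover, $(\hat f-f_+)^2+(\hat f-f_-)^2\ge2\eps^2\varphi^2$ pointwise. Summing over these regions and using $\int_{\X\setminus G}\varphi^2\ge1/4$, we obtain $R_{f_+}+R_{f_-}\ge0.15\,\eps^2$.

Now suppose that $|G|\ge1/2$. For each large region, apply Lemma~\ref{lem:flat} to $\one_{G_i}W_i$ with $\eta:=n^{-2C_0-5}$, which gives $U_i\subseteq L_2(G_i)$. Let $U$ be the sum of these $U_i$, let $W$ be the sum of these $\one_{G_i}W_i$, and let $\pi:=\pi_{U^\perp}$. The selected smoother in $\X_i$ is uniformly within $n^{-2}$ of an element of $W_i$, and this element is bounded by $2n^{C_0}$. The inequality of Lemma~\ref{lem:flat} holds simultaneously for all elements, so it applies to the one selected. Taking expectations region by region and summing gives
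\begin{align*}
\E_f[\|\hat f-f\|^2\mid\Omega]&\ge\tfrac18\inf_{a\in W}\big(\|\pi(a\ff-\one_Gf)\|^2+\|\pi a\|^2\big)-Cn^{-3}\\
&=\tfrac18\Big(\inf_{a\in W}\Err_G(\pi a,f)-\|\pi_Uf\|^2\Big)-Cn^{-3}\,.
\end{align*}
The infimum in the last line is at most $\eps^2$. By Lemma~\ref{lem:key}, applied with $S(x)=\emptyset$ and the space $\pi W$, and by \eqref{eq:three} with $g=1$, its $\Pi_1$-average is at least $c\eps^2$. Finally,
\begin{align*}
\int\|\pi_Uf\|^2\,d\Pi_1(f)=\eps^2\sum_\nu\|\pi_U\varphi_\nu\|^2\le\frac{\eps^2\dim U}{M_1}\le C\eps^2\smax\ell^3\en^{T-v}\log n=o(\eps^2)\,,
\end{align*}
because $T>v$. Hence \eqref{eq:cond} holds in this case too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(i) \emph{Local estimates.} Split $\{1,\dots,n\}$ into $J+1$ nearly equal parts, one for each level. For $j\in I_g$, split the $j$-th part into $2^{(j_g-j)_+d}$ nearly equal blocks. This is possible because $2^{(j_g-j)_+d}\le Cn\en^2$ by Lemma~\ref{lem:scales}(iii). Assign one of these blocks, $S(Q,j)$, to each $Q\in\mathcal Q_g$. If $j<j_g$, do this so that different cubes inside the same dyadic cube of side $2^{-j}$ receive different blocks. With $\Psi_j(x,x'):=\sum_\nu\psi_{j\nu}(x)\psi_{j\nu}(x')$, define
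\begin{align*}
\hat f_{Q,j}(x):=\frac{\one_Q(x)}{\#S(Q,j)}\sum_{l\in S(Q,j)}y_l\,\Psi_j(x,x_l)\,.
\end{align*}
We have $|\Psi_j|\le C2^{jd}$, and $\Psi_j(x,x')=0$ if $|x-x'|_2>C_12^{-j}$. For $x\in Q$, it follows that
\begin{align}\label{eq:var}
\E_f\hat f_{Q,j}(x)=f_j(x)\,,\qquad\operatorname{Var}_f\hat f_{Q,j}(x)\le\frac{C2^{jd}}{\#S(Q,j)}\le\frac{C2^{\max\{j,j_g\}d}\log n}{n}\,.
\end{align}
This holds for every target bounded by $1$.

\emph{Regions and candidates.} The region of $Q\in\mathcal Q_g$ consists of the closure of $Q$ and of all $x_l$ with $l\in S(Q,j)$ and $\operatorname{dist}(x_l,Q)\le C_12^{-j}$ for some $j\in I_g$. Its weight is $\one_Q/s$, so \textbf{(W)} holds. Each index lies in one block, and only $O(1)$ cubes with that block are close enough to the corresponding input. Hence $\smax=O(1)$. The candidates for $Q$ are the zero function and the functions $s\sum_{j\in I_g,\,j\le j'}\hat f_{Q,j}$ with $j'\in I_g$.

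Each candidate coincides almost everywhere with a local SVM. Indeed, it has the form $\langle a(x),y\rangle$, where $y$ collects the $n_i$ labels of the region and $|a(x)|_2\le n^2/2$. The inputs are almost surely distinct. Let $\Phi$ map the inputs of the region to $n^{-2}$ times the unit vectors of $\R^{n_i}$, and put $\Phi(x):=2n^{-2}a(x)$ at all other points. For $k(x,x'):=\langle\Phi(x),\Phi(x')\rangle$ and $\lambda:=n^{-4}/n_i$, formula \eqref{eq:smoother} returns $a(x)$ except at the inputs. Thus \textbf{(H)} holds with $\ell=J+2$.

\emph{Selection.} Let $\vartheta$ range over all markings with levels that satisfy \eqref{eq:cost}. Each of them marks at most $C\en^{-v}\log n$ of at most $sn$ cubes, so their number $m$ satisfies $\log m\le C\en^{-v}\log^2n$. Each $\vartheta$ determines a localized SVM, with the zero candidate on unmarked cubes. Call its smoother $a_\vartheta$. Under a target $h$ bounded by $1$, its mean is the approximant $T_\vartheta h$ appearing in \eqref{eq:bias}. Different levels use independent data, so \eqref{eq:var} and \eqref{eq:cost} give
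\begin{align}\label{eq:theta}
\E\,\Err_\X(a_\vartheta,h)\le\|T_\vartheta h-h\|^2+C\en^2\log^3n\,.
\end{align}

At each point, $T_\vartheta h$ is a sum of at most $s$ differences of wavelet partial sums of $h$. These partial sums are dominated by a multiple of the Hardy--Littlewood maximal function of $h$, whence $\|T_\vartheta h\|\le C\|h\|$. If the labels are replaced by $h(x_l)$, the integrated variance at level $j$ is at most $C2^{jd}\|h\|^2/\min_Q\#S(Q,j)\le C2^{Jd}\|h\|^2\log n/n$. As $T<2+v$, the sum over all levels is $o(1)\|h\|^2$. So the hypothesis of Lemma~\ref{lem:val2} holds with $B=C$.

Now split the validation data into two halves. Compute the $m$ estimates on the first half in place of the training data, and apply Lemma~\ref{lem:val} to them with the second half. By \eqref{eq:theta}, which holds with another constant for half the sample size, and by Lemma~\ref{lem:approx}, the result $\tilde f$, clipped to $[-1,1]$, satisfies $\E_f\|\tilde f-f\|^2\le C\en^2\log^3n$. Let $\hat\vartheta$ minimize $\|T_\vartheta\tilde f-\tilde f\|$. Comparison with the marking of Lemma~\ref{lem:approx} shows that this minimum is at most $C\|\tilde f-f\|+C\en\log n$. The selection $\hat\vartheta$ satisfies \textbf{(T1)}, and the assertion follows from \eqref{eq:theta} and Lemma~\ref{lem:val2}.

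(ii) Let $\eta_0:=\eta/(2d)$, and take the wavelets to be $r'$ times continuously differentiable with $r'\eta_0\ge1$. The regions are the cubes of $\mathcal Q_1$, and the candidate bandwidths are $n^{-\eta_0}2^{-j}$ for $j_1\le j\le J$. In Lemma~\ref{lem:approx}, mark all cubes and raise all levels to at least $j_1$. Since $\#\mathcal Q_1\le\en^{-v}$, both \eqref{eq:cost} and \eqref{eq:bias} still hold.

Fix $Q$, let $\gamma:=n^{-\eta_0}2^{-j(Q)}$, and let $H$ and $\Phi$ be the corresponding Gaussian RKHS and feature map. The local SVM $\hat f_Q$ is the ridge regression estimate for all $n$ observations with features $\one_Q\Phi$, responses $\one_Q(X)Y$ and parameter $1/n$. The features are bounded by $1$ and the conditional variance is at most $1$. With $\Sigma:=\int_Q\Phi(x)\otimes\Phi(x)\,dx$, \citet[Theorem~1]{mourtada} therefore gives
\begin{align}\label{eq:mr}
\E_f\|\one_Q(\hat f_Q-f)\|^2\le4\inf_{h\in H}\Big(\|\one_Q(h-f)\|^2+\frac{\|h\|_H^2}{n}\Big)+\frac2n\operatorname{tr}\big(\Sigma(\Sigma+n^{-1})^{-1}\big)\,.
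\end{align}
That theorem assumes $f\in H$. It extends to our $f$ because both sides are continuous in $f\in L_2(Q)$ and $H$ is dense in $L_2(Q)$.

To bound the trace, cover $Q$ by $C\gamma^{-d}|Q|$ balls of radius $\gamma$. In rescaled coordinates on one ball, the kernel is $e^{-|z|_2^2-|z'|_2^2}\sum_m(2\langle z,z'\rangle)^m/m!$. The terms with $m\le C\log n$ form a kernel of rank at most $C\log^dn$, and the others form a kernel bounded by $1/n$. So all $\Phi(x)$, $x\in Q$, lie within $n^{-1/2}$ of a subspace of dimension $D\le C\gamma^{-d}|Q|\log^dn$. The eigenvalues of $\Sigma$ after the $D$ largest thus sum to at most $1/n$, and the trace is at most $D+1$.

To bound the infimum, put $F_Q:=\sum_{j\le j(Q)}f_j$. As a wavelet projection of a bounded function, it has derivatives of order $m\le r'$ bounded by $C2^{j(Q)m}$. Multiply it by a smooth cutoff, rescaled from the unit cube, that equals $1$ on $Q$ and vanishes outside the concentric cube of triple side length. Then restrict the Fourier transform to $|\zeta|_2\le1/\gamma$, and call the result $h$. By Plancherel's theorem,
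\begin{align*}
\|\one_Q(h-F_Q)\|^2\le C(2^{j(Q)}\gamma)^{2r'}|Q|\le Cn^{-2}|Q|\,.
\end{align*}
Moreover, $\|h\|_H^2=C\gamma^{-d}\int|\hat h(\zeta)|^2e^{\gamma^2|\zeta|_2^2/4}\,d\zeta\le C\gamma^{-d}|Q|$.

Since $\gamma^{-d}|Q|=n^{\eta/2}2^{(j(Q)-j_1)d}$, summing \eqref{eq:mr} over $Q$ and using \eqref{eq:cost} and \eqref{eq:bias} gives the bound $Cn^\eta\en^2$. Finally, select among the trained local SVMs by Lemma~\ref{lem:val}, separately in each cube. This changes the bound by a constant factor and adds at most $C\en^{-v}\log n/n=C\en^2\log n$.

This last selection depends on the training and validation labels of the cube. The lower bound still applies to it: the first case in the proof of Theorem~\ref{thm:cv} is unaffected, up to constants, by a further $O(\en^{-2})$ expected labels per cube, and the second case allows any selection.
\end{proof}

\end{document}
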